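# A Finite Test at Generic Points for the Linearizability of Multi-Input Systems by a Two-Dimensional Endogenous Dynamic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a finite test which decides, locally at generic points, whether a smooth control system with any number of independent inputs is linearizable by an endogenous dynamic feedback of dimension at most two. Such tests were known for two inputs, and for any number of inputs if the feedback is one-dimensional. The test uses only differentiation and real algebraic operations. When it succeeds, a flat output is obtained from ordinary differential equations and at most one system of partial differential equations in two independent variables, which we show to be solvable.

## I. INTRODUCTION

A control system

$$\dot x=f(x,u),\qquad \dim x=n,\quad \dim u=\operatorname{rank}\partial_uf=m, \tag{1}$$

is flat in the sense of Fliess, Lévine, Martin and Rouchon [1], [2] if there are $m$ differentially independent functions $y$ of $x$, $u$ and derivatives of $u$ whose time derivatives locally parameterize $x$ and $u$. Let $R=(r_1,\dots,r_m)$ be least such that $x$ is a function of the derivatives $y_{[R-1]}$ of orders up to $R-1$. The *difference* $d=r_1+\dots+r_m-n$ is the least dimension of an endogenous dynamic feedback which makes $y$ a linearizing output. The difference of the system is the minimum over all flat outputs.

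The case $d=0$ is static feedback linearizability [3]. Nicolau and Respondek settled $d=1$ for all $m$ [4], and treated $d=2$, $m=2$ under an additional assumption [5]. Gstöttner, Kolar and Schöberl gave a finite test for $d\le2$, $m=2$ in [6], and removed the need for integration in [7]. These are still the cases listed in the recent thesis [8]. Related work concerns prolongations for a given flat output [9], prolongations without an input transformation [10], and sufficient conditions for two inputs [11]. For analytic $f$, flatness of bounded order can in principle be examined by completing a system of partial differential equations to involution. For smooth $f$ this does not suffice, since formally solvable equations need not have solutions.

In this contribution we extend the result of [6] to every $m$. We give an integration-free finite test for $d\le 2$ at generic points of any smooth system (1). For two inputs, the procedure in [6] examines at most two candidates for the input to be prolonged. For more inputs, two different inputs may have to be prolonged, and the admissible choices may be governed by partial differential equations. In Section V the heat equation appears for a three-input system. We show that only three kinds of equations are needed: first-order systems for one function, systems of finite type, and one determined system which always has smooth solutions.

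We work with the codistributions of [12]. The use of two-forms to locate involutive subdistributions follows the corank one theory in [4], [13], and the quadratic condition in Step 1 of the proof of Lemma 7 is that of [6].

## II. NOTATION

We write $u_k$ for the $k$-th derivative of $u$, $F$ for the total time derivative, and $\dot\theta=L_F\theta$, $\theta^{(k)}=L_F^k\theta$. Angle brackets denote spans over the smooth functions. For a codistribution $B$, we denote its annihilator by $B^\perp$ and its largest integrable subcodistribution by $B^\infty$. The latter is computed by iterating $B\mapsto\{\theta\in B: d\theta\equiv0 \bmod B\}$. The *support* of a two-form $\omega$ is the space of all contractions $\iota_v\omega$. For a plane $P=\langle\alpha,\beta\rangle$, the equation $\omega\wedge P=0$ means $\omega\wedge\alpha\wedge\beta=0$, that is, $\omega\equiv0\bmod P$.

The equations below involve a number of time derivatives bounded in terms of $n$. We therefore pose them on a manifold $M$ of dimension $N$ with coordinates $z=(x,u,\dots,u_\ell)$, with $\ell$ large enough and $F$ truncated. Unknown functions are required not to depend on $u_\ell$.

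An object is *known* if it depends semialgebraically on $z$ and finitely many derivatives of $f$. Known sets and functions may also depend semialgebraically on further variables. By quantifier elimination and cylindrical decomposition into smooth cells [15], projections of known sets are known, and known sets have known sections. The preimages of finitely many cells under a smooth map have interiors whose union is dense. Hence, on an open dense set, known functions are smooth, their derivatives are known, and all ranks and signs under consideration are locally constant. We work at such *generic* points and shrink neighborhoods without comment.

## III. PRELIMINARIES

Put $I_0=\langle dx\rangle$, $I_{-j}=\langle dx,du,\dots,du_{j-1}\rangle$ for $j\geq1$, and

$$I_{j+1}=\{\theta\in I_j:\dot\theta\in I_j\}. \tag{2}$$

This recursion holds for all integers $j$. The distributions $D_j=I_j^\perp$ satisfy $D_{j+1}=D_j+[F,D_j]$.

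**Theorem 1** ([3], [12]). *At generic points, (1) is static feedback linearizable if and only if all $I_j$ are integrable and $I_n=0$.*

Let $W_j\subset\Lambda^2(T^*M/I_j)$ consist of the forms $d\theta\bmod I_j$ with $\theta\in I_j$. By Frobenius' theorem, a codistribution obtained by adding exact differentials to $I_j$ is integrable if and only if $W_j$ vanishes modulo these differentials. We use this throughout.

Put $V_j=I_{j-1}/I_j$. Time differentiation induces injective linear maps $V_{j+1}\to V_j$, which are bijective for $j\le0$. We thus regard every $V_j$ as a subbundle of $V=V_1$. The class of $\theta\in I_{j-1}$ is $[\theta]_j\in V_j$, and $\gamma_j\in I_{j-1}$ denotes a representative of $\gamma\in V_j$. A line has *depth* $q$ if it lies in $V_q$ but not in $V_{q+1}$. For a subbundle $\Pi\subset V$ put

$$I_j(\Pi)=\{\theta\in I_{j-1}:[\theta]_j\in\Pi\}.$$

In particular, $I_j(V_{j+1})=I_j+\dot I_j$. We call $\Pi$ *linearizing* if $I_j(\Pi)$ is integrable for all $j\ge0$.

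Next let $p\ge1$, $\eta\in I_{p-2}\setminus I_{p-1}$, $\beta=[\eta]_{p-1}$ and $K_j=I_j(\langle\beta\rangle)$. We call $\eta$ a *linearizing form of level $p$* if

- (a) $K_j$ is integrable for $j>p$,
- (b) $K_p+\langle\eta\rangle$ is integrable and $\eta\notin K_p+\dot K_p$,
- (c) $W_j\wedge\beta\wedge\eta^{(p-j)}=0$ for $1\le j<p$.

**Lemma 1.** *Flatness implies $I_n=0$. Assume $I_n=0$. Then $d\le1$ if and only if there is a linearizing subbundle of rank at most one. Moreover, $d\le2$ if and only if there is a linearizing subbundle of rank at most two or a linearizing form.*

A linearizing plane corresponds to prolonging two new inputs once, and a linearizing form to prolonging one new input twice. The next lemma restates the solution of the case $d=1$ from [4] in a form suited to our purpose.

**Lemma 2.** *Let $B_q=\{\theta\in I_{q-1}:W_j\wedge[\theta]_q=0,\ 1\le j\le q\}$. A linearizing line of depth $q$ exists if and only if $W_j=0$ for $j>q$ and $B_q^\infty\not\subset I_q+\dot I_q$.*

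Let $\mathcal J^r$ be the space of $r$-jets of real functions on $M$. A *scalar problem* asks for a function whose $r$-jet lies in a known set $\Sigma\subset\mathcal J^r$. We require that either $r=1$ (*first order*), or $\Sigma\to\mathcal J^{r-1}$ has finite fibers (*finite type*). The following lemma is a version of the classical theory of Jacobi, Lie and Frobenius, see [14].

**Lemma 3.** *Near a generic point, at most $\dim\mathcal J^r-N+1$ rounds of differentiation and algebraic operations decide between two alternatives for a scalar problem. Either it has no local solution, or every open set contains an open subset with a smooth solution. In the second case, solutions are obtained from ordinary differential equations.*

The one problem which is not scalar is covered by the following result.

**Lemma 4.** *Let $D$ be a smooth distribution of rank four. Let $W\subset\Lambda^2D^*$ be a smooth subbundle of rank two which contains a nondegenerate form and all $d\theta|_D$, $\theta\in D^\perp$. Call a plane in $D$ isotropic if $W$ vanishes on it. Then an open dense set of isotropic planes $H_0$ has the following property. There is a smooth family of surfaces with isotropic tangent planes, indexed by the isotropic planes $H$ near $H_0$, such that the surface with index $H$ is tangent to $H$ at the base point of $H$.*

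Consequently, a field of isotropic planes near $H_0$, prescribed along a transversal, extends locally to an involutive field of isotropic planes. All lemmas are proved in Section VII.

## IV. FINITE ALGORITHMIC TEST

Compute the $I_j$ and $W_j$. Reject if $I_n\ne0$. Accept if Theorem 1 or Lemma 2 gives $d\le1$. Otherwise some $W_j$ is nonzero. Run through the following three cases, and accept if and only if one of the resulting problems is solvable.

**Case 1: two inputs of different depths.** For all $1\le p<q\le n$ with $W_j=0$ for $j>q$, look for a function $h$ with $dh\in I_{q-1}$ such that $\beta=[dh]_q$ satisfies

$$\beta\notin V_{q+1},\qquad W_j\wedge\beta=0\quad(p<j\le q),\qquad B^\infty\not\subset I_p+\dot I_p. \tag{3}$$

Here $B=\{\theta\in I_{p-1}:W_j\wedge\beta\wedge[\theta]_p=0,\ 1\le j\le p\}$.

**Case 2: two inputs of equal depth.** For all $1\le p\le n$ with $W_j=0$ for $j>p$, look for a plane $\Pi\subset V_p$ with

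$$\Pi\cap V_{p+1}=0,\qquad W_j\wedge\Pi=0\quad(j\le p),\qquad I_p(\Pi)\text{ integrable}. \tag{4}$$

To *try* a known $\gamma\ne0$ means to look for a function $g$ with $dg\in I_{p-1}$ such that $\Pi=\langle\gamma,[dg]_p\rangle$ is such a plane. Start with $U=V_p$ and with the collection $W$ of all forms in $W_1,\dots,W_p$. Repeatedly apply the first applicable rule.

1. If some $\omega\in W$ is not in $\Lambda^2U$, choose $v$ annihilated by $U$ with $\iota_v\omega\neq0$. Try $\iota_v\omega$ and stop. If there is no such $\omega$, regard $W$ in the remaining rules as the subbundle of $\Lambda^2U$ which it spans.
2. If $\operatorname{rank}U>4$ and some $\omega\in W$ has rank at least four, stop if this rank exceeds four. Otherwise replace $U$ by the support of $\omega$.
3. If $\operatorname{rank}U>3$, $\operatorname{rank}W\ge2$ and all forms in $W$ are decomposable, write two independent ones as $\gamma\wedge\sigma^1$ and $\gamma\wedge\sigma^2$. Try $\gamma$, and replace $U$ by $\langle\gamma,\sigma^1,\sigma^2\rangle$.
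4. If $I_p(U)$ is not integrable, replace $U$ by $[I_p(U)^\infty]_p$.
5. If $W$ is not invariant along $I_p(U)^\perp$, add its Lie derivatives along this distribution.

When no rule applies, distinguish three situations.

- (2A) $\operatorname{rank}U\ge4$ and $W=\langle\gamma\wedge\sigma\rangle$. Try $\sigma$. Furthermore put $\beta=\gamma+\lambda\sigma$ and $\tau=d\beta_p\bmod I_p(\langle\beta\rangle)$. Look for a function $\lambda$ such that $\tau\in\Lambda^2(U/\langle\beta\rangle)$ and, at each point, some plane $\langle\alpha,\beta\rangle\subset U$ with $\tau\wedge\alpha=0$ meets $V_{p+1}$ trivially.
- (2B) $\operatorname{rank}U=4$ and $\operatorname{rank}W\ge3$. The planes $\Pi\subset U$ with $W\wedge\Pi=0$ form finitely many known families with at most one parameter $\lambda$. Insert each family into (4).
- (2C) Otherwise, accept if, at the point considered, some plane $\Pi\subset U$ satisfies $W\wedge\Pi=0$ and $\Pi\cap V_{p+1}=0$.

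**Case 3: one input prolonged twice.** Look for a linearizing form. The first nonzero $W_j$ confines $\beta$ to two known lines or to a known plane. Starting from this, the proof of Lemma 7 constructs a finite list of known lines, finitely many scalar problems, and at most one algebraic condition. For a listed line $\langle\beta\rangle$, check that $K_0$ is integrable and apply Lemma 2 to the sequence $K_j$. The new input itself need not be computed.

### A. Necessity and sufficiency

The following lemmas refer to systems which reach the three cases.

**Lemma 5.** *The conditions (3) form a first-order scalar problem. It is solvable if and only if there is a linearizing plane containing lines of depths $p$ and $q$.*

**Lemma 6.** *The problems posed in Case 2 are first-order scalar problems. A plane field satisfying (4) exists if and only if one of them is solvable or (2C) accepts.*

**Lemma 7.** *One can construct finitely many known lines, finitely many scalar problems and at most one algebraic condition with the following properties. If a linearizing form exists, then one of the lines passes the check in Case 3, one of the problems is solvable, or the algebraic condition holds. Conversely, each of these events implies $d\le2$ at generic points.*

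**Theorem 2.** *For all $n\ge m\ge1$ there are integers $\ell,\nu$ and a semialgebraic set $\mathcal S$, computable from $n$ and $m$, with the following property. For every smooth system (1) there is an open dense set of points $(x,u,u_1,\dots)$ at which the following are equivalent.*

1. *Near the point, the system is linearizable by an endogenous dynamic feedback of dimension at most two.*
2. *The test accepts.*
3. *The tuple formed by $(x,u,\dots,u_\ell)$ and the derivatives of $f$ up to order $\nu$ lies in $\mathcal S$.*

*In this case, a flat output with $d\le2$ is obtained by solving ordinary differential equations and at most one problem of the type in Lemma 4.*

*Proof.* A plane in $V$ either contains lines of two depths $p<q$, or all its lines have the same depth $p$. In the second case it is linearizing if and only if $W_j=0$ for $j>p$ and (4) holds. Indeed, $I_p(\Pi)=I_p+\langle dg,dh\rangle$ implies $I_j(\Pi)=I_j+\langle dg^{(p-j)},dh^{(p-j)}\rangle$ for $j\le p$.

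By Lemmas 1–3 and 5–7, the test therefore accepts at generic points of every open set on which $d\le2$. Conversely, every open set on which it accepts contains an open subset on which $d\le2$. So 1 and 2 agree outside a nowhere dense set.

All loops and branchings are bounded in terms of $n$ and $m$. Every decision is a semialgebraic condition on $z$ and finitely many derivatives of $f$. The union of the accepting branches is $\mathcal S$. The last assertion follows from the constructions in the proofs of the lemmas. ∎

## V. EXAMPLES

### A. Six states and four inputs

Consider $\dot x=a(x)+\sum_{i=1}^4b_i(x)u^i$ with $n=6$ and $D=\langle b_1,\dots,b_4\rangle$. Assume that $W_1\subset\Lambda^2D^*$ has rank two and contains a nondegenerate form, as it does for a generic $D$. *Then $d=2$ at generic points, whatever the drift.*

The nondegenerate form excludes $d\le1$. By the normal forms in the proof of Lemma 4, there is an isotropic plane $H$ whose annihilator $\Pi=\langle\alpha,\beta\rangle\subset D^*$ satisfies $\alpha\wedge\beta\notin W_1$. Write a basis of $W_1$ as $\omega^i=\alpha\wedge a^i+\beta\wedge c^i$, with $\omega^1$ nondegenerate. The endomorphism of $H^*$ with $a^1\mapsto a^2$, $c^1\mapsto c^2$ is not scalar. Hence $\iota_b\omega^1|_H$ and $\iota_b\omega^2|_H$ are independent for generic $b\in D$.

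With $b=\sum b_iu^i$, these forms are the parts linear in $u$ of the map $I_1\to H^*$, $\theta\mapsto\dot\theta|_H$. This map is therefore bijective for generic $u$. Thus $I_2=0$, $\Pi\cap V_2=0$, and (2C) accepts with $p=1$. Without drift, flatness of these systems is known from [18].

### B. Three inputs and the heat equation

Consider

$$\begin{aligned}
\dot x^1&=x^2,&\dot x^4&=x^5,&\dot x^7&=x^8+x^4u^1,\\
\dot x^2&=x^3,&\dot x^5&=u^2,&\dot x^8&=x^9+2x^5u^1+u^2,\\
\dot x^3&=u^1,&\dot x^6&=x^7,&\dot x^9&=u^3.
\end{aligned}$$

Here $I_2=\langle dx^1,\ dx^6-x^4dx^2,\ dx^7-x^5dx^2-x^4dx^3-dx^4\rangle$, $I_3=0$, and

$$W_1=\langle dx^3\wedge dx^5\rangle,\qquad W_2=\langle dx^2\wedge dx^4,\ dx^2\wedge dx^5+dx^3\wedge dx^4\rangle.$$

The form of rank four excludes $d\le1$. Take a two-parameter family of solutions $\psi(x^1,x^2)$ of the heat equation $\psi_1=\psi_{22}$ such that the surfaces $x^6=\psi$, $x^4=\psi_2$ foliate an open subset of $(x^1,x^2,x^4,x^6)$-space. Their annihilator is spanned by

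$$\beta_3=dx^6-x^4dx^2-\psi_1dx^1,\qquad \eta=dx^4-\psi_{22}dx^2-\psi_{12}dx^1.$$

The heat equation says exactly that $[\beta_3]_3=[\eta]_2$. Conditions (a)–(c) hold with $p=3$, so $d=2$.

For instance, $\psi=c_1+c_2x^2+\frac12(x^2)^2+x^1$ leads to prolonging $u^2-u^1$ twice and to

$$y=\big(x^4-x^2,\ \ x^6-x^2x^4+\tfrac12(x^2)^2-x^1,\ \ x^1\big).$$

The third derivative of $y^2$ is $x^9+(1-3x^3)\ddot y^1-x^2\dddot y^1$, and $R=(4,4,3)$.

## VI. CONCLUSIONS

At generic points of smooth systems with any number of independent inputs, $d\le2$ is a semialgebraic condition on a jet of bounded order, and it can be checked without integration. The test uses real quantifier elimination and is not claimed to be efficient. For two inputs, the conditions of [7] remain simpler. Singular points and differences $d\ge3$ are not covered.

## VII. PROOFS

### Proof of Lemma 1

*Sufficiency.* The sequence $I_j(\Pi)$ obeys (2). Indeed, if $\theta,\dot\theta\in I_j(\Pi)\subset I_{j-1}$, then $\theta\in I_j$ and $[\theta]_{j+1}=[\dot\theta]_j\in\Pi$. The converse is clear.

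If $I_0(\Pi)$ is integrable, it equals $\langle dx,d\bar u\rangle$ with $\operatorname{rank}\Pi$ new inputs $\bar u(x,u)$. Then $I_j(\Pi)$ is the sequence (2) of the system in which $\bar u$ is prolonged once. For linearizing $\Pi$, Theorem 1 gives $d\le\operatorname{rank}\Pi$.

For a linearizing form, put $J_j=K_j+\langle\eta^{(p-j)}\rangle$ for $j\le p$ and $J_j=K_j$ for $j>p$. By (b), $J_p=K_p+\langle dw\rangle$ for some function $w$. For $j<p$ we obtain

$$K_j=I_j+\langle dw^{(p-1-j)}\rangle,\qquad J_j=I_j+\langle dw^{(p-1-j)},dw^{(p-j)}\rangle.$$

So $K_0$ is integrable, and by (a)–(c) all $J_j$ are integrable. In the system prolonged by $\bar u=w^{(p-1)}$, the class of $\eta$ has depth $p$ by (b), and it spans a linearizing line. Hence $d\le2$. For later use we record that

$$J_j\text{ is integrable},\qquad K_{j-1}^\perp\subset J_j^\perp,\qquad K_j^\perp=J_j^\perp+D_{j-1}. \tag{5}$$

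*Necessity.* For a flat output put $Y_j=\langle dy_{[R-1-j]}\rangle$. These codistributions are integrable, obey (2) and contain $I_j$. Hence the $I_j$ decrease to zero, and $I_n=0$.

Since $u$ is a function of $(x,\dot x)$, all $r_i$ are positive. Thus $Y_j/I_j$ has rank $d$ for $j\le1$. For $s\ge1$ put $A_j^s=[Y_j\cap I_{j-s}]_{j-s+1}$. Then

$$\sum_s\operatorname{rank}A_j^s=\operatorname{rank}Y_j/I_j,\qquad A_{j+1}^s\subset A_j^s,\qquad A_{j+1}^{s+1}\subset A_j^s.$$

The two inclusions come from $\dot Y_{j+1}\subset Y_j$ and $Y_{j+1}\subset Y_j$. It follows that $A_j^s=A^s$ is independent of $j\le1$, and $A^{s+1}\subset A^s$.

Let $d\le2$. If $A^2=0$, which is forced when $d\le1$, then $Y_j=I_j(A^1)$ and $A^1$ is linearizing. Otherwise $A^1=A^2=\langle\beta\rangle$ and $A^3=0$. Then $K_0\subset Y_0$, so $K_j\subset Y_j$ and $Y_j\cap I_{j-1}=K_j$. Let $p\ge1$ be the last index with $A_p^2\ne0$, and choose $\eta\in Y_p\setminus K_p$. Then $Y_j=J_j$, which gives (a), (c) and the first part of (b). If $\eta\equiv\dot\theta\bmod K_p$ with $\theta\in K_p$, then $\theta\in Y_{p+1}=K_{p+1}$. This gives $\eta\in K_p$, a contradiction. ∎

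### Proof of Lemma 2

A linearizing line $\Pi$ of depth $q$ is spanned by some $[dh]_q$, because $I_q(\Pi)$ is integrable. For such a line, $I_j(\Pi)=I_j+\langle dh^{(q-j)}\rangle$ for $j\le q$, and $I_j(\Pi)=I_j$ for $j>q$. These are all integrable if and only if $dh\in B_q$ and $W_j=0$ for $j>q$. The depth is $q$ if and only if $dh\notin I_q+\dot I_q$. Finally, the exact forms in $B_q$ span $B_q^\infty$. ∎

### Proof of Lemma 3

Call the tangent spaces to graphs of $r$-jets of functions *holonomic planes*. Decompose $\Sigma$ into known smooth cells fibered over a neighborhood in $M$. For a cell $C$, let $C'$ be the known set of points at which $TC$ contains a holonomic plane. Decompose $C'$ into cells. If one of them is open in $C$, accept. Otherwise repeat with these cells, which have smaller dimension.

This ends within the stated number of rounds. Near its generic points, the graph of a solution lies in a single cell $C$, and hence in $C'$. So no solution is lost.

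Suppose now that every tangent space of $C$ contains a holonomic plane. In the finite type case, $C\to\mathcal J^{r-1}$ is an immersion on a dense open set. There the contact distribution meets $TC$ exactly in the holonomic plane. These planes form an involutive distribution, since the differentials of the contact forms vanish on them. Its leaves are solutions.

Let $r=1$, and let $\vartheta$ be the contact form. If $\vartheta|_C$ vanishes on an open set, this set has dimension $N$ and is itself a solution. Where $\vartheta|_C\ne0$, the space $TC\cap\ker\vartheta$ contains a Lagrangian subspace and is therefore coisotropic. Its skew-orthogonal complement has constant rank, lies in the holonomic plane, and is the Cauchy characteristic distribution of $\langle\vartheta|_C\rangle$.

By Pfaff's theorem [14], the local quotient is a contact manifold. The image of the holonomic plane is tangent to a Legendrian submanifold. The preimage of this submanifold is tangent to the holonomic plane, and is the graph of a solution. Both constructions need only ordinary differential equations. ∎

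### Proof of Lemma 4

At generic points, the quadratic form $\omega\mapsto\omega\wedge\omega$ on $W$ is indefinite, definite or of rank one throughout a neighborhood. For the first two cases we adapt standard arguments, compare [16], [17]. We use local existence for symmetrizable hyperbolic systems and elliptic and parabolic Schauder theory [19], [20]. In this proof, $z$ denotes a point of the manifold carrying $D$.

In the indefinite case, $W=\langle\omega^1\wedge\omega^2,\omega^3\wedge\omega^4\rangle$. So $D$ is a sum of two planes, and the isotropic planes are the sums of a line from each. In the definite case, $W$ is spanned by the real and imaginary parts of a decomposable complex form. The isotropic planes are then the complex lines of a complex structure on $D$.

In both cases, let $w\in\mathbb R^2$ parameterize the isotropic planes near $H_0$. Let $A(z,w)$, $B(z,w)$ be their bases dual to the differentials of two fixed functions. In the indefinite case, choose these functions so that $A$ lies in neither summand. We have to solve

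$$z_s=A,\qquad z_t=B,\qquad A_ww_t-B_ww_s=[A,B], \tag{6}$$

where the bracket is taken at fixed $w$.

By isotropy, $[A,B]\in D$. All terms of the last equation thus lie in the rank two subbundle of $D$ annihilated by the two differentials. The variations of an isotropic plane $H$ are the diagonal, respectively complex linear, maps $H\to D/H$. Hence $A_w$ is invertible, and the last equation reads

$$w_t=\Gamma(z,w)w_s+G(z,w),$$

where $\Gamma$ has distinct real, respectively nonreal, eigenvalues.

If this equation and $z_s=A$ hold, then $\epsilon=z_t-B$ satisfies $\epsilon_s=A_z\epsilon$. So it suffices to impose $z_t=B$ on $s=0$. The same is true with the roles of $s$ and $t$ exchanged.

*Indefinite case.* Solve the symmetrizable hyperbolic system $z_t=B$, $w_t=\Gamma w_s+G$, with $w=w_0$, $z_s=A$ on $t=0$ and $z(0,0)=z_0$. The solution depends smoothly on $H=(z_0,w_0)$.

*Definite case.* Rescale $(s,t)$ by $\delta$. On the square $[-1,1]^2$ the equations become

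$$z=z_0+\delta\int_0^tB|_{s=0}\,dt+\delta\int_0^sA\,ds,\qquad w_t-\Gamma w_s=\delta G. \tag{7}$$

Let $\Gamma_0$ be the value of $\Gamma$ at $H_0$, and fix $0<\alpha<1$. The operator $\partial_t-\Gamma_0\partial_s$ is a Cauchy–Riemann operator. It has a bounded right inverse $T:C^\alpha\to C^{1,\alpha}$, which we normalize by $(Tg)(0)=0$. Put $w=w_0+Tg$.

For $\delta=0$ and $H=H_0$, the pair $(z,g)=(z_0,0)$ solves (7), and the derivative with respect to $(z,g)\in C^\alpha\times C^\alpha$ is the identity. The implicit function theorem gives solutions for a small $\delta>0$, depending smoothly on $H$.

On smaller concentric squares, $z$ is as regular as $w$ by the first equation. Interior Schauder estimates then gain one derivative for $w$. Iterating this, also for the equations differentiated with respect to $H$, gives joint smoothness.

*Rank one case.* Now $W=\langle\omega^1\wedge\omega^2,\ \omega^1\wedge\omega^4+\omega^3\wedge\omega^2\rangle$. In the dual frame, an open dense set of isotropic planes is given by

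$$A=e_3+\rho e_4,\qquad B=e_1+\rho e_2+be_4.$$

At fixed $\rho,b$, write $[A,B]=c_1B+c_2e_2+c_3A+c_4e_4$. We seek $z_s=A$ and $z_t=\tau B+\upsilon A$ with $\tau\ne0$. Cross differentiation gives

$$\tau_s=-\tau c_1,\quad \rho_s=-c_2,\quad \upsilon_s=-\tau c_3,\quad \rho_t=\tau b_s+\upsilon\rho_s+\tau c_4. \tag{8}$$

As before, given (8) and $z_s=A$, the equation for $z_t$ is needed only on $s=0$. There we take $\tau=\pm1$ and $\upsilon=0$. The $c_i$ are affine in $b$, and the coefficients of $b$ come from $[e_3,e_4]$.

If $[e_3,e_4]\in\langle e_3,e_4\rangle$, then $c_2$ does not depend on $b$. Prescribe $(\rho,b)=(\rho_0,b_0)$ on $s=0$. Ordinary differential equations in $s$ determine first $(z,\rho)$ and then $(\tau,\upsilon,b)$.

Otherwise $\partial_bc_2=(\omega^2-\rho\omega^1)([e_3,e_4])$ is nonzero for all but at most one $\rho$. Solve $\rho_s=-c_2$ for $b$. With $Y=(z,\tau,\upsilon)$, the last equation in (8) becomes

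$$\rho_t=\tau\kappa(z,\rho)\rho_{ss}+G(Y,\rho,\rho_s),\qquad\kappa\ne0.$$

Choose the sign of $\tau$ so that $\tau\kappa>0$, and put $\rho=\rho_0+\delta r(s/\delta,t/\delta^2)$. Then $r_t-\tau\kappa r_{ss}=\delta G$. Moreover, $Y$ satisfies an integral equation as in (7), with factors $\delta^2$ and $\delta$, and with integrands depending only on $(Y,\rho,r_s)$.

Let $T:C^{\alpha,\alpha/2}\to C^{2+\alpha,1+\alpha/2}$ be a bounded right inverse of the heat operator frozen at $H_0$. By subtracting an affine function of $s$, arrange that $Tg$ and $(Tg)_s$ vanish at the origin. Put $r=-c_2(z_0,\rho_0,b_0)s+Tg$. The implicit function theorem applies as in the definite case. In the parabolic Hölder scale, $Y$ is as regular as $r_s$, so interior Schauder estimates again give joint smoothness. ∎

The remaining proofs use the following observation.

**Lemma 8.** *Let $v\lambda=\phi$, where the vector field $v$ and the function $\phi$ are known functions of $(z,\lambda)$. Then $v$ maps known functions of the 1-jet of $\lambda$ to such functions. In particular, suppose that $C$ is a known integrable codistribution and that $d\lambda\bmod C$ is a known function of $(z,\lambda)$. If $B\supset C$ is a known function of the 1-jet of $\lambda$, then so is $B^\infty$.*

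*Proof.* The first claim follows from $v(\partial_i\lambda)=\partial_i(\phi(z,\lambda))+[v,\partial_i]\lambda$. Every derived system of $B$ contains $C$, so computing the next one requires only derivatives along $C^\perp$. The rank decisions are semialgebraic conditions on the 1-jet. For each function $\lambda$ they are locally constant on an open dense set, and there the resulting formulas are valid. ∎

### Proof of Lemma 5

Let $\Pi$ be a linearizing plane with depths $p<q$. Integrability of $I_q(\Pi)$ and $I_p(\Pi)$ gives $\Pi=\langle[dh]_q,[dg]_p\rangle$, with generators of depths $q$ and $p$. As in Lemma 2, a plane of this form is linearizing if and only if $W_j=0$ for $j>q$, $W_j\wedge\beta=0$ for $p<j\le q$, and $dg\in B$. A suitable $g$ exists if and only if $B^\infty\not\subset I_p+\dot I_p$.

With $C=I_{q-1}^\infty$ we have $dh\equiv0\bmod C$ and $C\subset I_p\subset B$. By Lemma 8, (3) is of first order. ∎

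### Proof of Lemma 6

Trying $\gamma$ is a first-order problem. Indeed, given the other conditions in (4), integrability means $d\gamma_p\equiv0\bmod I_p+\langle\gamma_p,dg\rangle$. Every solution of (4) containing $\gamma$ arises in this way.

We claim that each rule preserves the conditions $\Pi\subset U$ and $W\wedge\Pi=0$ for every solution which contains no tried element.

1. Contracting $\omega\wedge\Pi=0$ with $v$ gives $\iota_v\omega\in\Pi$.
2. A form which vanishes modulo $\Pi$ has rank at most four. If its rank is four, its support contains $\Pi$.
3. Two decomposable forms with decomposable sum share a factor. If $\gamma\notin\Pi$, then $\sigma^1,\sigma^2\in\Pi+\langle\gamma\rangle$, so $\Pi\subset\langle\gamma,\sigma^1,\sigma^2\rangle$.
4. We have $I_p(\Pi)\subset I_p(U)^\infty$. The rank of $U$ drops, since otherwise $W_p\subset\Lambda^2U$ would make $I_p(U)$ integrable.
5. Since $W_p\subset\Lambda^2U$, the fields in $I_p(U)^\perp$ preserve $I_p$. They also preserve the integrable codistributions $I_p(\Pi)$ and $I_p(U)$. So they act on $U$ and preserve $\Pi$.

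Each rule stops, decreases $U$ or increases $W$, so the process ends. If it has not stopped, $I_p$ and $W\neq0$ descend to the local leaf space of $I_p(U)$. There $I_p$ annihilates a distribution $D$ with $D^*=U$.

(2A) A solution meets $\langle\gamma,\sigma\rangle$. If it does not contain $\sigma$, the intersection is a line spanned by some $\beta=\gamma+\lambda\sigma$. This line is invariant along $I_p(U)^\perp$, which gives $\tau\in\Lambda^2(U/\langle\beta\rangle)$. Integrability of $I_p(\Pi)$ gives $\tau\wedge\alpha=0$ for $\Pi=\langle\alpha,\beta\rangle$.

Conversely, let $\lambda$ solve the problem and put $K=I_p(\langle\beta\rangle)$. Then $dK\bmod K$ is spanned by $\tau$. If $\tau\ne0$, then $K+\operatorname{supp}\tau$ is the annihilator of the Cauchy characteristics of $K$, and hence integrable [14]. Choose $dg$ in it with class $\alpha$ at the given point. If $\tau=0$, choose any $dg\in I_p(U)$ with this class. In both cases $\langle\beta,[dg]_p\rangle$ satisfies (4).

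(2B) The planes in question are the points of the Plücker quadric in the projectivized orthogonal complement of $W$ for the wedge product. This projective space has dimension at most two. If it were a projective plane inside the quadric, $W$ would equal its complement and consist of decomposable forms. Rule 3 excludes this. So the set has dimension at most one, and cell decomposition gives the families.

(2C) The condition is necessary. For sufficiency, note that $\Pi\cap V_{p+1}=0$ is an open condition, and work on the leaf space.

- If $\operatorname{rank}U\le3$, then $W\wedge\Pi=0$ always holds. Take any two functions whose classes span the given plane at the point.
- If $\operatorname{rank}U=4$ and $W=\langle\omega\rangle$ with $\omega$ nondegenerate, choose $h$ with a nonzero class in the given plane. Then $\omega\wedge[dh]_p\wedge[dg]_p=0$ says that $g$ is a first integral of a nonzero vector field. Choose $g$ so that the two classes span the given plane at the point.
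- In the remaining case, $\operatorname{rank}U=4$, $\operatorname{rank}W=2$, and Lemma 4 applies. ∎

### Proof of Lemma 7

Let $\eta$ be a linearizing form of level $p$. Whenever $\beta$ is confined to finitely many known lines, we *list* these lines and exclude them from then on. By the proof of Lemma 1, the check in Case 3 detects every linearizing form with a listed class, and passing it implies $d\le2$.

We use (5) and the identity

$$F\big(d\theta(v,v')\big)=d\dot\theta(v,v')+d\theta([F,v],v')+d\theta(v,[F,v']). \tag{9}$$

**Step 1: a plane containing $\beta$.** Let $i$ be least with $W_i\ne0$.

Suppose that $d\theta\bmod I_i$ is not in $\Lambda^2V_i$ for some $\theta\in I_i$. Since $D_{i-1}$ is involutive, $Q(v,v')=d\theta(v,[F,v'])$ is a nonzero bilinear form on $D_{i-1}$. It is symmetric by (9), and it descends to $D_{i-1}/D_{i-2}=V_{i-1}^*$. For $v,v'\in K_{i-1}^\perp$ we have $v\in J_i^\perp\cap D_{i-1}$ and $[F,v']\in J_i^\perp+D_{i-1}$, so $Q(v,v')=0$. Thus $\beta$ is a linear factor of $Q$. List these at most two lines and stop.

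Otherwise $W_i\subset\Lambda^2V_i$. Then $W_i$ vanishes on $J_i^\perp+D_{i-1}=K_i^\perp$. So a nonzero form in $W_i$ must have a support $S$ of rank two, and $\beta\in S$.

Let $q$ be largest with $S\subset V_q$. Choose a basis $\gamma,\sigma$ of $S$ with $S\cap V_{q+1}\subset\langle\sigma\rangle$, and list $\langle\sigma\rangle$. From now on

$$\beta=\gamma+\lambda\sigma.$$

This class has depth $q$, so $p\le q+1$. We treat each such $p$.

Let $\gamma',\sigma'\in I_{p-2}$ represent $\gamma,\sigma$. For $k\ge0$, Leibniz' rule gives

$$(\gamma'+\lambda\sigma')^{(k)}\equiv\gamma'^{(k)}+\lambda\sigma'^{(k)}+k\dot\lambda\,\sigma_{p-k}\pmod{I_{p-k}}. \tag{10}$$

**Step 2: levels $p<q$.** Here $K_q$ is integrable and has corank one in $C=I_q(S)$. If $C$ is not integrable, then $K_q=C^\infty$ and $\beta$ is listed. Otherwise, $d\beta_q\equiv0\bmod K_q$ determines $d\lambda\bmod C$ as a known function of $(z,\lambda)$.

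Require that $K_0$ be integrable and that the sequence $K_j$ satisfy Lemma 2 with depth $p$. By (10), the corresponding codistribution $B_p$ depends only on the 1-jet of $\lambda$. It contains $K_p\supset C$. By Lemma 8, this is a first-order problem. Its solutions give $d\le2$.

**Step 3: algebraic constraints for $p\in\{q,q+1\}$.** Now (a) says that $W_j=0$ for $j>p$, which we assume.

Let $1\le j\le q$. Call a plane in $I_{j-1}(S)/I_j$ *adapted* to a line $\langle\beta\rangle\subset S$ if it is spanned by $\beta\in V_j$ and an element with class $\beta$ in $V_{j-1}$. The plane $P=J_j/I_j$ is adapted, and $W_j\wedge P=0$.

Let $\omega$ run through a known basis of $W_j$. If $\omega\in\Lambda^2S$, it imposes no condition on adapted planes. If $\omega\wedge P=0$ has adapted solutions for at most two lines, list them and finish this level $p$.

In the remaining case, there is a known space $U\subset I_{j-1}(S)/I_j$ of rank four, with $U\cap V_j=S$ and $\omega\in\Lambda^2U$, which contains all adapted solutions. If $\omega$ has rank four, take its support. If $\omega$ is decomposable, its support meets every solution and contains at most one line of $S$. For two other lines, it therefore meets the solutions outside $V_j$. So the support maps isomorphically onto $S\subset V_{j-1}$, and we take $U=S+\operatorname{supp}\omega$.

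Complete $\gamma,\sigma$ to a basis of $U$ by elements $\hat\gamma,\hat\sigma$ with classes $\gamma,\sigma$ in $V_{j-1}$. For $P=\langle\gamma+\lambda\sigma,\ \hat\gamma+\lambda\hat\sigma+\hat\mu\sigma\rangle$, the equation $\omega\wedge P=0$ reads

$$c\hat\mu=\rho(\lambda),\qquad\deg\rho\le2. \tag{11}$$

Among all forms in $\Lambda^2U$, this equation is trivial exactly for the combinations of

$$\omega_0=\gamma\wedge\sigma,\qquad\omega_1=\gamma\wedge\hat\sigma+\hat\gamma\wedge\sigma.$$

Our $\omega$ has solutions for three lines, so either (11) is trivial or $c\ne0$. In the second case we call $\omega$ *active*.

Let $Z$ consist of the $\theta\in I_{p-1}(S)$ such that $\theta^{(p-j)}\bmod I_j$ lies in $U$ for all pairs $(j,U)$ obtained above. Since $S\subset U$, Leibniz' rule shows that $Z$ is a known codistribution. It contains $J_p$ and $I_p(S)$. For $\eta\in Z$, condition (c) restricts $\eta$ only through the active forms.

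**Step 4: two direct cases.** Suppose that $p=q+1$ and no form is active. Then $K_p=I_p$, and we may take $\eta=dw$. Conditions (b) and (c) amount to the first-order problem

$$dw\in Z,\qquad [dw]_q\notin V_{q+1},\qquad W_p\wedge dw=0.$$

Suppose next that $p=q$ and no $U$ occurs, so that $W_j\subset\Lambda^2S$ for $j\le q$. Then $W_j\wedge\beta=0$. Hence $K_j=I_j+\langle dw^{(q-1-j)}\rangle$ is integrable for $j<q$, and $dK_q\bmod K_q$ is spanned by $\tau=d\beta_q$. We claim that the support of $\tau$ lies in $K_{q-1}/K_q$.

Let $v\in D_{q-2}$. The form $\iota_vd\beta_q$ vanishes on $D_{q-1}$, since $W_{q-1}\subset\Lambda^2S$. It also vanishes on $J_q^\perp$, and hence on $K_q^\perp$. Apply (9) with $\theta=\beta_q$ and $v'\in K_{q-1}^\perp$. The left side and the last term vanish. So does $d\dot\beta_q(v,v')$, because $K_{q-1}$ is integrable. Thus $d\beta_q([F,v],v')=0$. It follows that $\iota_{v'}d\beta_q$ vanishes on $D_{q-1}+J_q^\perp=K_q^\perp$, as claimed.

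Since $\tau\wedge\eta=0$, the function $\lambda$ solves the following first-order problem: the $K_j$ are integrable for $0\le j<q$, and $\tau$ is either zero or decomposable with support in $K_{q-1}$ but not in $K_q+\dot K_q$.

Conversely, let $\lambda$ solve this problem. If $\tau=0$, then $\langle\beta\rangle$ is linearizing. Otherwise $K_q+\operatorname{supp}\tau$ is integrable, as in (2A), and the sequence $K_j$ satisfies Lemma 2. In both cases $d\le2$.

**Step 5: normalization.** In all other cases some $U$ occurs, so $Z\cap I_{p-1}=I_p(S)$. If $[Z]_{p-1}\ne S$, then $\beta$ is listed. Otherwise choose known $\gamma',\sigma'\in Z$. Up to a factor and modulo $K_p$,

$$\eta=\gamma'+\lambda\sigma'+\mu\sigma_p,$$

where the last term is absent if $\sigma\notin V_p$. By (10), an active form in $W_j$ gives an equation

$$\mu+k\dot\lambda=\rho(\lambda),\qquad k=p-j. \tag{12}$$

Whenever $\mu$ is absent or is a known function of $(z,\lambda)$, conditions (b) and (c) form a first-order problem, again by (10). We pose that problem and exclude this situation below.

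Let $p=q+1$. Then $J_p\subset\{\theta\in Z:W_p\wedge\theta=0\}^\infty$. If this is smaller than $Z$, we obtain a nontrivial affine equation for $(\lambda,\mu)$, which lists $\beta$ or determines $\mu$. Otherwise $Z$ is integrable. Also $W_p=0$, because a nonzero two-form cannot have three independent linear factors.

Let $p=q$. A hyperplane of $Z/I_p$ contains adapted planes for at most one line. Since $J_p\subset Z^\infty$, we may therefore assume that $Z$ is integrable. By Step 3, $W_p\subset\Lambda^2(Z/I_p)$, so $Z^\perp$ preserves $I_p$. Let $W$ be spanned by $\omega_0,\omega_1,W_p$ and their Lie derivatives along $Z^\perp$. Then $W\wedge(J_p/I_p)=0$.

If $\operatorname{rank}W>2$, a nontrivial equation (11) lists $\beta$ or determines $\mu$. Otherwise $W=\langle\omega_0,\omega_1\rangle$ is invariant along $Z^\perp$. So is its only decomposable line $\langle\omega_0\rangle$, and hence so is $I_p(S)$.

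Three situations remain, and $Z$ is integrable in each. Either $p=q$ and no form is active (Step 6), or (12) holds with $k\ge1$. In the latter case $I_p(S)$ is either invariant along $Z^\perp$ (Step 7) or not (Step 8).

**Step 6: $p=q$ and no active form.** Condition (c) holds automatically. The requirement $\eta\notin K_p+\dot K_p$ is an open condition on $(z,\lambda,\mu,\dot\lambda)$. The algebraic condition of the lemma is that some real numbers $(\lambda,\mu,\dot\lambda)$ satisfy it. This is clearly necessary.

Conversely, apply Lemma 4 to $W$ on the leaf space of $Z$. It gives an integrable $J_p=I_p+\langle\beta_p,\eta\rangle$ with $(\lambda,\mu)$ near the given values. Choose $dw\in J_p\setminus I_{p-1}$. Then $d\dot w\notin I_{p-2}$, so $\dot w\neq0$ at a nearby point. At this point $J_p$ does not annihilate $F$.

Keep the leaf through this point, and vary the planes prescribed along a transversal. This changes $d\lambda$ at the point by an arbitrary element of $J_p$. Hence $\dot\lambda$ can be given the required value, and $\eta$ is linearizing.

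**Step 7: $I_p(S)$ is invariant and (12) holds with $k\ge1$.** We show that the problem is of first order, although $\mu$ contains $\dot\lambda$.

Put $\beta'=\gamma'+\lambda\sigma'$. For known $v\in Z^\perp$ write, modulo $K_p$,

$$L_v\gamma'+\lambda L_v\sigma'\equiv a\beta'-\phi\sigma'+b\sigma_p,\qquad L_v\sigma_p\equiv c\sigma_p. \tag{13}$$

The coefficients are known polynomials in $\lambda$ and are linear in $v$. From $L_v\eta\in J_p$ we obtain $v\lambda=\phi$ and $v\mu=(a-c)\mu-b$. Applying $v$ to (12) gives

$$k\,[v,F]\lambda=(c-a+\partial_\lambda\phi)\,\mu+\text{a known function of }(z,\lambda). \tag{14}$$

Choose known $v_1,v_2\in D_{p-2}\subset Z^\perp$ such that $[v_1,F],[v_2,F]$ are dual to $\gamma',\sigma'$. Put $e=[v_2,F]-\lambda[v_1,F]$. We claim that $\mu$ does not occur in the expression for $e\lambda$ given by (14).

Fix a point, let $\lambda_0$ be the value of $\lambda$ there, and put $v=v_2-\lambda_0v_1$. At this point $[v,F]=e\in K_{p-1}^\perp$ and $v\in K_{p-2}^\perp\subset J_{p-1}^\perp$. By (5), $e=e^*+v'$ with $e^*\in J_{p-1}^\perp$ and $v'\in D_{p-2}$. Note that $\beta'(e^*)=0$ and $\sigma'(e^*)=1$. Differentiating the first identity in (13) with respect to $\lambda$, modulo $I_p(S)$, gives

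$$(L_v\sigma')(e^*)=a-\partial_\lambda\phi.$$

On the other hand, $\sigma'-\dot\sigma_p\in I_{p-1}\subset J_{p-1}$, and $J_{p-1}$ is integrable. Therefore

$$(L_v\sigma')(e^*)=(L_v\dot\sigma_p)(e^*)=(L_FL_v\sigma_p)(e^*)+d\sigma_p(e,e^*).$$

The first term on the right is $c$, because $L_FL_v\sigma_p\equiv c\sigma'\bmod K_{p-1}$. The second equals $(L_{v'}\sigma_p)(e^*)$, which is zero because $L_{v'}\sigma_p\in I_p(S)\subset I_{p-1}$. Hence $c-a+\partial_\lambda\phi=0$, as claimed.

The derivatives of $\lambda$ along $E=Z^\perp+\langle e\rangle=(J_p+\langle\sigma_p\rangle)^\perp$ are thus known functions of $(z,\lambda)$. Impose these equations together with (b) and (c), where $\mu=\rho-k\dot\lambda$. Second derivatives of $\lambda$ enter only through $d\mu\wedge\sigma_p\bmod J_p$, that is, through derivatives of $\mu$ along $E$. Lemma 8 eliminates them, and we obtain a first-order problem.

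**Step 8: $I_p(S)$ is not invariant.** By Step 5, we have $p=q+1$, all $I_j$ with $j\ge p$ are integrable, and (12) holds with $k\ge1$. We show that the problem is of finite type.

Choose a known $v\in Z^\perp$ with $L_v\sigma_p\notin I_p(S)$. Write $L_v\sigma_p\equiv-\xi\sigma'$ modulo $I_p(S)+\langle\gamma'+\lambda\sigma'\rangle$. Then $\xi$ is a nonzero affine function of $\lambda$. List its zero, if it has one. Now $L_v\eta\in J_p$ gives

$$v\lambda=\phi(z,\lambda)+\xi\mu,\qquad\xi\ne0. \tag{15}$$

Let $\mathcal E$ be the system consisting of (12) and the equations which say that the line $\langle\eta\rangle\subset Z/I_p$ is invariant along $Z^\perp$. Linearize $\mathcal E$ at a solution, and write $\delta=(\delta\lambda,\delta\mu)$ for the variation.

*First-order consequences.* Use coordinates adapted to the leaves of $Z$, and a frame for the variations which is constant along the leaves. The linearized equations say that $\delta$ is constant along the leaves and that $F\delta\lambda$ is a linear combination of $\delta\lambda$ and $\delta\mu$. Differentiating the coefficients of the last equation along the leaves gives further first-order equations. After at most $2N$ rounds, the span of all their symbols is constant along the leaves near generic points.

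Suppose that $\chi\otimes a$ annihilates these symbols, where $\chi$ is a complex covector and $a\ne0$ a complex variation. Then $\chi\in Z$. Extend $\chi$ and $a$ as constants along the leaf. On the leaf we have $\chi(F)\,\delta\lambda(a)=0$. By the linearization of (15), $\delta\lambda(a)$ cannot vanish on an open subset of the leaf. Hence $\chi(F)=0$ on the leaf.

Differentiating along $D_{p-2}\subset Z^\perp$ shows that $\chi$ annihilates $D_{p-1}$. So $\chi\in Z\cap I_{p-1}=I_p(S)$ along the leaf. Since $L_v\chi=0$ and $L_v\sigma_p\notin I_p(S)$, we conclude that $\chi\in I_p$. Thus the common complex zeros of the $2\times2$ minors of the symbol matrix lie in the complexification of $I_p$.

*Second-order consequences.* Two of the first-order equations $P_i\delta\lambda+Q_i\delta\mu=0$ give

$$(Q_2P_1-Q_1P_2)\delta\lambda+[Q_2,Q_1]\delta\mu=0.$$

By (15), $\delta\mu=\xi^{-1}v\,\delta\lambda$ up to a multiple of $\delta\lambda$. We obtain second-order equations for $\delta\lambda$ whose symbols equal the minors modulo $v$. The equation for $v\,\delta\mu$ gives one with symbol $v^2$. All common zeros of these symbols lie in $I_p$.

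Put $X=F+v/(k\xi)$, evaluated along the solution. By (12) and (15), $(X+g)\delta\lambda=0$ for some function $g$. Taking commutators with $X+g$ produces further second-order equations, whose symbols are the Lie derivatives along $X$ of the previous ones. After at most $N^2$ rounds, their span is invariant along $X$ near generic points.

A common zero $\chi$, transported by the flow of $X$, therefore stays in $I_p$. If it stays in $I_j$ with $j\ge p$, it annihilates $D_j+[X,D_j]$. This equals $D_{j+1}$, because $D_j$ is involutive and contains $v$. By induction $\chi\in I_n=0$.

Quadratic forms in $N$ variables without a common nonzero complex zero generate all forms of degree $N+1$ [21]. So there is an order $r$, bounded in terms of $N$, with the following property at generic points of every solution:

(∗) Every $r$-jet of $\delta\lambda$ which satisfies the prolonged linearized equations and has zero $N$-jet also has zero $(N+1)$-jet.

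*The finite type problem.* Eliminate $\mu$ by (12). Let $\hat\Sigma\subset\mathcal J^r$ be the known set defined by the prolongation of $\mathcal E$, the rank condition (∗), and conditions (b) and (c), which are of order at most two. Let $\Sigma$ be its projection to $\mathcal J^{N+1}$.

An infinite fiber of $\Sigma\to\mathcal J^N$ would contain a semialgebraic arc, a piece of which lifts smoothly to $\hat\Sigma$. A tangent vector of the lift would contradict (∗). So $\Sigma$ is of finite type. The given linearizing form solves this problem at generic points. Conversely, every solution satisfies (a)–(c), and so gives $d\le2$. ∎
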